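# Uniform Concentration Bounds for Symmetric Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the total online loss can be used to select from an infinite family of learning algorithms, when the data are independent and identically distributed. In general this fails already in VC dimension one. We show that it succeeds if the algorithms ignore the order of their training examples. For such a family of dimension $d$, the average loss is uniformly within $O(\sqrt{d\ln d\,\ln\ln d/n})$ of the average risk, and both logarithmic factors are necessary. We apply the bound to the choice of a regularization parameter and of a learning rate.

## 1 Introduction

Let $Z_i=(X_i,Y_i)$ be independent examples from a distribution $D$. Consider learning algorithms $\mathcal A_\theta$, $\theta\in\Gamma$, and a loss with values in $[0,1]$. Write $L_\theta(Z_1^k;Z)$ for the loss on $Z$ of the predictor that $\mathcal A_\theta$ learns from $Z_1^k=(Z_1,\dots,Z_k)$. The average online loss, or progressive validation loss, and the average risk are

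$$s_n(\theta)=\frac1n\sum_{k=0}^{n-1}L_\theta(Z_1^k;Z_{k+1}),\qquad \mu_n(\theta)=\frac1n\sum_{k=0}^{n-1}\mathbf E_{Z}L_\theta(Z_1^k;Z).$$

Blum, Kalai and Langford [5] and Zhang [14] showed that, for fixed $\theta$, the first quantity estimates the second about as well as $n$ independent test examples would. This makes $s_n$ an attractive criterion for model selection, and a union bound justifies it for finitely many candidates (see also [4]). With an independent test set, however, the Vapnik–Chervonenkis theorem [11] allows infinitely many candidates. We ask whether that theorem also holds for $s_n$.

Say that the family has *dimension at most $d$* if, for every fixed sequence $z_1^n$, the functions

$$(k,z)\mapsto L_\theta(z_1^k;z),\qquad 0\le k<n,$$

form a class of pseudo-dimension at most $d$. For the zero-one loss this is the VC dimension. The condition holds in particular if the class of maps $(S,z)\mapsto L_\theta(S;z)$, over all training sets $S$, has pseudo-dimension at most $d$.

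Littlestone's threshold example [9] shows that dimension alone is not enough. Let the $Y_i$ be fair bits, and let $\mathcal A_\theta$ predict $1$ when $\theta\ge\sum_{i\le k}2^{-i}Y_i+2^{-k-1}$. The dimension is one, yet $\theta=\sum_{i\le n}2^{-i}Y_i$ has $s_n=0$ and $\mu_n=1/2$. The general theory of uniform martingale laws therefore uses the Littlestone dimension and its real-valued analogues [2, 10]. These are infinite even for thresholds.

The example relies on the order of the training data. Call an algorithm *symmetric* if its output depends only on the multiset of training examples, as with regularized empirical risk minimization or Gibbs posteriors. We prove that symmetric families of dimension at most $d$ satisfy, with high probability,

$$\sup_{\theta}|\mu_n(\theta)-s_n(\theta)|\le C\,\varepsilon_n(d),\qquad \varepsilon_n(d)=\sqrt{\frac{d\,\ln d\,\ln\ln d}{n}}. \tag{1}$$

No stability, continuity or distributional assumption is needed. We also show that the dependence on $d$ is optimal. Thus progressive validation obeys a VC theorem, but in the worst case it needs a factor $\ln d\,\ln\ln d$ more examples than an independent test set.

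Symmetry was used in [1, 13], through reverse martingales, to bound the total loss of predictors with small leave-one-out error. Pseudo-dimensions of algorithm families are studied in data-driven algorithm design, for example in [3], where the guarantees concern many independently drawn problem instances. In contrast, (1) concerns a single data set. To our knowledge, even convergence to zero was not known under these assumptions.

## 2 Uniform probability inequalities for symmetric algorithms

In this section the algorithms are symmetric and have dimension at most $d$, a positive integer. We take $\Gamma$ countable to avoid measurability questions, and extend the data to an infinite independent sequence. The letter $C$ denotes absolute constants.

By Haussler's theorem [7], a class of $[0,1]$-valued functions of pseudo-dimension at most $d$ has covering numbers

$$\ln\mathcal N(\epsilon,L_2(Q))\le Cd\ln(2/\epsilon)\quad\text{for all probability measures $Q$ and all }\epsilon\in(0,1]. \tag{2}$$

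This is the only consequence of the dimension assumption that we use. Call a class *regular* if it is bounded by an absolute constant and satisfies (2). Linear combinations (with bounded coefficients) and products of boundedly many regular classes are regular. By Jensen's inequality, so is the average of a regular class against a probability kernel.

Throughout the section, $\Lambda\ge d$ is a parameter and $\nu=ne^{-\Lambda/d}$. We start with two standard estimates.

**Lemma 1.** *Let $\mathcal H$ be regular.*

*(a) Fix $O(n)$ points $x_i$, and let $\sigma_i$ be independent random signs. With probability at least $1-e^{-\Lambda}$, all $h\in\mathcal H$ satisfy*
$$\Big|\sum_i\sigma_ih(x_i)\Big|\le C\sqrt{\Lambda\Big(\sum_ih(x_i)^2+\nu\Big)}.$$

*(b) Let $V_i$ be i.i.d., and let $w$ be a fixed vector with Euclidean norm $|w|$. Then $\sup_h|\sum_iw_i(h(V_i)-\mathbf Eh)|$ has $L_\Lambda$ norm at most $C\sqrt\Lambda\,|w|$.*

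*Proof.* Dudley's inequality [12, Theorem 8.1.6] bounds the oscillation of a Rademacher process by $C(\int_0^\infty\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon+s\cdot\mathrm{diam})$ with probability $1-2e^{-s^2}$, distances being Euclidean. For $r^2\ge\nu$, the entropy integral of $\{h:\sum h(x_i)^2\le r^2\}$ is at most $Cr\sqrt\Lambda$. Taking $s=C\sqrt\Lambda$ and a union bound over $O(\Lambda)$ dyadic values of $r$ gives (a). For (b), symmetrize, use (2) with $Q\propto\sum w_i^2\delta_{V_i}$, and integrate the tail. ∎

An *array* is a sequence $h=(h_k)_{k\in\mathbb Z}$ of data-dependent functions of $z$, vanishing unless $0\le k<3n$. It also depends on an index from a countable set, which we suppress. We require that, for each value of the data, the functions $(k,z)\mapsto h_k(z)$ form a regular class as the index varies. The array has *memory $\ell$* if $h_k$ depends on the data only through the multisets $\{Z_1,\dots,Z_j\}$ with $k-\ell<j\le k$ and $0\le j<n$.

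For a *delay* $a\ge1$, define

$$\langle h\rangle_a=\sum_kh_k(Z_{k+a}),\qquad\langle h\rangle_\infty=\sum_k\mathbf E_Zh_k(Z).$$

The losses $L_\theta(Z_1^k;\cdot)$, $0\le k<n$, form an array of memory one. Its values at delays $1$ and $\infty$ are $ns_n(\theta)$ and $n\mu_n(\theta)$. We shall pass from one to the other by repeatedly doubling the delay.

### 2.1 A data dependent inequality

Let $M$ be the power of two in $[n,2n)$. For a power of two $\ell\le M$, call the delays $\ell,2\ell,3\ell,4\ell$ *admissible*. When $\ell=M$, the delay $\infty$ is admissible too.

**Lemma 2.** *Let $h$ have memory $2\ell$, and let $a,b$ be admissible for $\ell$. With probability at least $1-Ce^{-\Lambda}$, for all indices,*
$$|\langle h\rangle_a-\langle h\rangle_b|\le C\sqrt{\Lambda\big(\langle h^2\rangle_a+\langle h^2\rangle_b+\nu\big)}.$$

*Proof.* First let $a<b<\infty$. Divide the integers $k$ into eight classes according to $\lfloor k/\ell\rfloor\bmod8$, and fix one class $\mathcal K$. It consists of runs $[r,r+\ell)$ whose starting points are $8\ell$ apart.

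For $k$ in such a run, exchanging $Z_{k+a}$ and $Z_{k+b}$ can change the multiset $\{Z_1,\dots,Z_j\}$ only if $j\in[r+\ell,r+5\ell)$. The functions $h_k$ of a run starting at $r'$ use only $j\in(r'-2\ell,r'+\ell)$. Hence none of these exchanges alters any $h_k$ with $k\in\mathcal K$.

The exchanged pairs are disjoint. Perform each exchange independently with probability $1/2$, which preserves the law of the data. The contribution of $\mathcal K$ becomes
$$\sum_{k\in\mathcal K}\sigma_k\big(h_k(Z_{k+a})-h_k(Z_{k+b})\big),$$
and the sum of the squared terms is unchanged. Apply Lemma 1(a) and add up the eight classes.

Now let $\ell=M$ and $b=\infty$. Condition on $Z_1^{n-1}$, which fixes $h$ and is independent of the $Z_{k+a}$. Let $\langle h\rangle'=\sum_kh_k(Z_k')$ for an independent sample $Z'$. Exchanging $Z_{k+a}$ with $Z'_k$ proves the inequality with $\langle\cdot\rangle'$ in place of $\langle\cdot\rangle_\infty$. For any index chosen from the data, the Chebyshev and Markov inequalities give, with probability at least $1/2$ over $Z'$,
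$$|\langle h\rangle'-\langle h\rangle_\infty|\le2\sqrt{\langle h^2\rangle_\infty},\qquad\langle h^2\rangle'\le4\langle h^2\rangle_\infty .$$
So the claim, with a larger $C$, fails with probability at most $2e^{-\Lambda}$. ∎

**Lemma 3.** *Let $h\ge0$ have memory $2\ell$, let $a$ be admissible for $\ell$, and put $m=1+\log_2(M/\ell)$. With probability at least $1-Cme^{-\Lambda}$, for all indices,*
$$\Big|\sqrt{\langle h\rangle_a+\nu}-\sqrt{\langle h\rangle_\infty+\nu}\Big|\le Cm\sqrt\Lambda .$$

*Proof.* Since $h^2\le Ch$, Lemma 2 shows that the square root changes by at most $C\sqrt\Lambda$ at each step of the sequence of delays $a,\ell,2\ell,4\ell,\dots,M,\infty$. ∎

**Theorem 1.** *For $n\ge2$ and $t\ge0$, with probability at least $1-e^{-t}$, all $\theta\in\Gamma$ satisfy*
$$\Big|\sqrt{\mu_n(\theta)}-\sqrt{s_n(\theta)}\Big|\le C\ln n\,\sqrt{\frac{d\ln n+t}{n}} .$$

*Proof.* Apply Lemma 3 to the losses with $a=\ell=1$ and $\Lambda=Cd\ln n+t$, so that $\nu\le1$. ∎

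In particular, with high probability every algorithm with zero observed loss has average risk $O(d\ln^3n/n)$.

### 2.2 The optimal inequality

Two refinements lead to (1). First, the variances of the doubling steps can be made to add up to $O(n)$, so that $m$ steps cost about $\sqrt m$ instead of $m$. Second, only $O(\ln d)$ of the steps matter.

Let $g_\theta$ be the array of centered losses $L_\theta(Z_1^k;\cdot)-\mathbf E_ZL_\theta(Z_1^k;Z)$, $0\le k<n$. Then $\langle g_\theta\rangle_1=n(s_n(\theta)-\mu_n(\theta))$. Let $u$ range over all $g_\theta$ and $g_\theta-g_{\theta'}$, and put $\|u\|^2=\langle u^2\rangle_\infty$. Define

$$u^{(\ell)}_k=\frac1\ell\sum_{i=0}^{\ell-1}u_{k-i},\qquad P_\ell(f)=\tfrac52\langle f\rangle_\ell-\tfrac32\langle f\rangle_{2\ell},\qquad\Phi_\ell(u)=P_\ell(u^{(\ell)}).$$

Thus $\Phi_\ell(u)$ is a combination of the $\langle u\rangle_r$ with $\ell\le r<3\ell$. Its coefficients sum to $1$, and their absolute values sum to $4$. They are chosen so that $\Phi_\ell-\Phi_{2\ell}$ involves only Haar differences of $u$. This permits a square function argument of the kind used in Littlewood–Paley theory.

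**Lemma 4.** *Let $\ell_0\le M$ be a power of two, and put $m=1+\log_2(M/\ell_0)$. With probability at least $1-Cme^{-\Lambda}$, all $u$ satisfy*
$$|\Phi_{\ell_0}(u)|\le C\sqrt{m\Lambda\Big(\min\big(n,\|u\|^2+m^2\Lambda\big)+m\nu+m\Lambda\Big)} .$$
*If $\ell_0=1$, the same bound holds for $|\langle u\rangle_1|$.*

*Proof.* Fix a power of two $\ell\in[\ell_0,M/2]$. For an array $f$, put $f^\pm_k=(f_k\pm f_{k-\ell})/2$, so that $\langle f^\pm\rangle_a=(\langle f\rangle_a\pm\langle f\rangle_{a+\ell})/2$. Comparing coefficients gives

$$P_\ell(f)-P_{2\ell}(f^+)=\tfrac12\big(10\langle f^-\rangle_\ell-\langle f^-\rangle_{2\ell}-6\langle f^-\rangle_{3\ell}-3\langle f^-\rangle_{4\ell}\big). \tag{3}$$

The coefficients on the right sum to zero, so Lemma 2 bounds that side whenever $f^-$ has memory $2\ell$.

Let $h=(u^{(\ell)})^-$ and $e_\ell=\nu+\sum_{i=1}^4\langle h^2\rangle_{i\ell}$. Taking $f=u^{(\ell)}$, for which $f^+=u^{(2\ell)}$, we obtain

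$$|\Phi_\ell(u)-\Phi_{2\ell}(u)|\le C\sqrt{\Lambda e_\ell}. \tag{4}$$

To control the $e_\ell$, we use (3) again with $f=(u^{(\ell)})^2$. Now $f^+=(u^{(2\ell)})^2+h^2$ and $f^-=2u^{(2\ell)}h$, so $|f^-|\le4|h|$. Writing $\Psi_\ell=P_\ell((u^{(\ell)})^2)$, we get
$$P_{2\ell}(h^2)\le\Psi_\ell-\Psi_{2\ell}+C\sqrt{\Lambda e_\ell}.$$
By Lemma 2 applied to $h^2$, each $\langle h^2\rangle_{i\ell}$ with $i\le4$ is within $C\sqrt{\Lambda e_\ell}$ of $P_{2\ell}(h^2)$. Therefore

$$e_\ell\le4(\Psi_\ell-\Psi_{2\ell})+\nu+C\sqrt{\Lambda e_\ell}. \tag{5}$$

Let $V$ be the maximum of $\langle(u^{(\ell)})^2\rangle_a$ over $\ell\in\{\ell_0,M\}$ and $a\in\{\ell,2\ell,\infty\}$. Clearly $V\le Cn$. Lemma 3 and Jensen's inequality also give $V\le C(\|u\|^2+\nu+m^2\Lambda)$.

The last term of (5) is at most $e_\ell/2+C\Lambda$. Summing over $\ell$ thus yields
$$\sum_\ell e_\ell\le C(V+m\nu+m\Lambda).$$
Since $\langle u^{(M)}\rangle_\infty=0$, Lemma 2 gives $|\Phi_M(u)|\le C\sqrt{\Lambda(V+\nu)}$. Summing (4) and applying Cauchy–Schwarz proves the first claim.

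If $\ell_0=1$, then $|\langle u\rangle_1-\Phi_1(u)|=\frac32|\langle u\rangle_1-\langle u\rangle_2|\le C\sqrt{\Lambda(V+\nu)}$, which proves the second. In total we used $O(m)$ instances of Lemma 2. ∎

For short delays we reveal a few of the training multisets in advance, and then argue as for sampling without replacement.

**Lemma 5.** *Fix a set $\mathcal T\subset\{0,\dots,n-1\}$ of at most $N$ times, where $N\ge1$. Let $\mathcal U$ be a set of at most $e^\Lambda$ indices, determined by the multisets $\{Z_1,\dots,Z_k\}$, $k\in\mathcal T$. Let $\ell\le n$ be a power of two and $0<\rho\le1/20$. With probability at least $1-Ce^{-\Lambda}$, all $u$ with index in $\mathcal U$ satisfy*
$$|\langle u\rangle_1-\Phi_\ell(u)|\le C\Big(\rho\|u\|^2+\frac\Lambda\rho+\rho\sqrt{\Lambda Nn}+N\sqrt{\Lambda\ell}\,\ln\frac{2n}\ell\Big).$$

*Proof.* There are coefficients with $\sum c_r=0$ and $\sum|c_r|\le5$ such that
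$$\langle u\rangle_1-\Phi_\ell(u)=\sum_{j=1}^{4n}v_j(Z_j),\qquad v_j=\sum_{r=1}^{3\ell}c_ru_{j-r}.$$
Here $v_j$ is determined by $Z_1^{j-1}$, $|v_j|\le10$, and $\sum_j\mathbf E_Zv_j(Z)^2\le25\|u\|^2$.

Add $4n$ to $\mathcal T$, and let $\tau(j)$ be the least element of $\mathcal T$ that is at least $j$. Let $D_j$ be the empirical measure of $Z_j,\dots,Z_{\tau(j)}$, and let $w_j$ be the uniform probability vector on $\{j,\dots,\tau(j)\}$. For each $i$, the equality $|w_j|=i^{-1/2}$ holds for at most $N+1$ values of $j$.

Given $Z_1^{j-1}$ and the multisets at all times in $\mathcal T$, the law of $Z_j$ is $D_j$. We apply the exponential martingale inequality [14, Lemma 2] conditionally on those multisets, using $e^x\le1+x+x^2$ for $|x|\le1$. After a union bound over $\mathcal U$, with probability at least $1-2e^{-\Lambda}$,

$$\Big|\sum_jv_j(Z_j)\Big|\le\rho\sum_jD_jv_j^2+\frac{2\Lambda}\rho+\Big|\sum_jD_jv_j\Big|. \tag{6}$$

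We bound the two sums on the right uniformly over all $u$, under the original law of the data.

Apply Lemma 1(b) conditionally on $Z_1^{j-1}$ and sum over $j$. This shows that $\sup_u|\sum_j(D_jv_j^2-\mathbf E_Zv_j^2)|$ has $L_\Lambda$ norm at most $C\sqrt\Lambda\sum_j|w_j|\le C\sqrt{\Lambda Nn}$.

Next, since $\sum c_r=0$,
$$\sum_jD_jv_j=\sum_rc_r\sum_{k=0}^{n-1}(D_{k+r}-D_{k+1})u_k .$$
By Lemma 1(b), applied conditionally on $Z_1^k$, the supremum of its absolute value has $L_\Lambda$ norm at most $C\sqrt\Lambda\max_r\sum_k|w_{k+r}-w_{k+1}|$. Put $a=\tau(k+1)-k$. If $a>6\ell$, then
$$|w_{k+r}-w_{k+1}|^2=\frac1{a-r+1}-\frac1a\le\frac{6\ell}{a^2}.$$
These $k$ contribute at most $CN\sqrt\ell\ln(2n/\ell)$ to the sum. There are at most $6\ell(N+1)$ other values of $k$, and they contribute at most $2(N+1)\sum_{i\le6\ell}i^{-1/2}\le CN\sqrt\ell$.

A random variable exceeds $e$ times its $L_\Lambda$ norm with probability at most $e^{-\Lambda}$. Substituting the two estimates into (6) proves the lemma. ∎

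We combine the two lemmas by chaining. The nets are built from randomly sampled times, a device also used in [2].

**Theorem 2.** *If $d\ge16$, then with probability at least $1-e^{-d}$,*
$$\sup_\theta|\mu_n(\theta)-s_n(\theta)|\le C\varepsilon_n(d).$$

*Proof.* By enlarging $C$, we may assume that $d$ exceeds any given constant and that $n\ge d\ln d\ln\ln d$. If $m=O(\ln d)$ and $\Lambda=2d\ln\ln d$, then $m\nu+m\Lambda\le Cn$. The bound of Lemma 4 is then at most

$$C\sqrt{nd\ln d\,\ln\ln d}. \tag{7}$$

With $\ell_0=1$, this settles the case $n<d^{20}$.

Otherwise, let $J\ge1$ be the largest integer with $d^{20J}\le n$. Independently of the data, draw i.i.d. pairs $(k_i,Z_i')$ from the product of the uniform law on $\{0,\dots,n-1\}$ and $D$. For $j\le J$, let $Q_j$ be the empirical measure of the first $N_j=d^{6j}$ pairs. Going through a fixed enumeration of $\Gamma$, greedily choose a maximal set $\Gamma_j$ for which the $g_\theta$ are $d^{-j}$-separated in $L_2(Q_j)$. By (2), we have $|\Gamma_j|\le e^{\Lambda_j/2}$, where $\Lambda_j=C_1jd\ln d$ for a constant $C_1\ge3$.

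Apply Lemma 1(b) conditionally on the data. With probability at least $1-e^{-\Lambda_j}$, all $u$ satisfy
$$\|u\|^2/n\le Q_ju^2+C\sqrt{\Lambda_j/N_j}\le Q_ju^2+Cd^{-2j}.$$
Each $\theta$ then has some $\theta_j\in\Gamma_j$ with $\|g_\theta-g_{\theta_j}\|\le Cd^{-j}\sqrt n$. Let $u[1],\dots,u[J+1]$ be the successive differences of $0,g_{\theta_1},\dots,g_{\theta_J},g_\theta$. They satisfy $\|u[j]\|\le Cd^{1-j}\sqrt n$.

For $j\le J$, let $\ell_j$ be the largest power of two not exceeding $nd^{-20j}$, and put $\ell_{J+1}=1$. We have
$$\langle g_\theta\rangle_1=\sum_{j\le J}\big(\langle u[j]\rangle_1-\Phi_{\ell_j}(u[j])\big)+\sum_{j\le J}\Phi_{\ell_j}(u[j])+\langle u[J+1]\rangle_1 .$$

Consider the first sum. Given the auxiliary pairs, the index of $u[j]$ lies in a set of size at most $e^{\Lambda_j}$ determined by the multisets at times $k_1,\dots,k_{N_j}$. Apply Lemma 5 with $\Lambda=\Lambda_j$ and $\rho=d^{j-1}\sqrt{\Lambda_j/n}$. Since $n\ge d^{20j}$, we have $\rho\le1/20$, and each of the four terms in that lemma is at most $Cd^{1-j}\sqrt{n\Lambda_j}$. The first sum is therefore at most $C\sqrt{nd\ln d}$ in absolute value.

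For the remaining terms, apply Lemma 4 with $\ell_0=\ell_j$, so that $m\le Cj\ln d$. The term $j=1$ is bounded by (7). For $2\le j\le J+1$, take $\Lambda=\Lambda_j$. Since $\nu\le nd^{-3j}$ and $n\ge d^{20(j-1)}$, we have $m\nu+m^2\Lambda\le Cnd^{2-2j}$. The $j$-th term is thus at most $Cjd^{1-j}\ln d\sqrt{nd}$, and these bounds sum to at most $C\sqrt{nd}$.

The total failure probability is at most $C\ln d\,\big(e^{-2d\ln\ln d}+\sum_jje^{-\Lambda_j}\big)\le e^{-d}$. ∎

*Remark 1.* Since $d$ is only an upper bound on the dimension, it may be increased to reach any desired confidence.

## 3 A matching lower bound for classification

Algorithms that ignore their training data have the classical rate $\sqrt{d/n}$. We now show that the additional factors in Theorem 2 cannot be removed.

The construction overfits the data slightly on each of about $\ln d$ time scales. Each algorithm is active only on training sets close to the prefixes of a sequence stored in its parameter. Once the active times are known, most of the overfitted information is determined by the training sequence, so it adds little to the dimension. This gives the factor $\ln d$. The factor $\ln\ln d$ comes from using sparse random sets, an idea related to the lower bound of Eisenstat and Angluin [6] for unions of concepts.

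Assume $d\ln d\ln\ln d\le n\le d^2$. Asymptotic notation refers to $d\to\infty$, uniformly in $n$. With notation independent of Section 2, put

$$m=\lfloor0.1\log_2d\rfloor,\quad B=2^{m+1},\quad b=\lfloor n/B\rfloor,\quad q=n^3,\quad c_0=10^{-4},$$
$$\delta=\sqrt{dm\ln m/n}\le1,\qquad w=d^{0.7},\qquad v=\lceil nd^{-0.9}\rceil .$$

Note that $\delta v=o(w)$. Let $X$ be uniform on $[q]=\{1,\dots,q\}$ and let $Y=1$. We identify an example with its input.

**Windows.** At time $k$, the example $Z_{k+1}$ is predicted from $Z_1^k$. Divide the times $0,\dots,Bb-1$ into $B$ consecutive blocks of length $b$. A *window* is an interval $I\subset[B]$ of blocks with $|I|\in\{1,2,4,\dots,2^{m-1}\}$. Its *examples* are the $b|I|$ examples predicted at its times. There are at most $mB$ windows.

Put $p_I=c_0/(m|I|)$. Every block $i$ satisfies $\sum_{I\ni i}p_I\le c_0$, with equality for at least half of the blocks.

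Let $\pi_I$ be the law of a random set $E\subset[q]$ that contains each point independently with probability $p_I$. For $U\subset[q]$, let $\pi_I^U$ be the same law with this probability raised to $(1+\delta)p_I$ on $U$. The log-likelihood ratio is
$$\lambda_I(E,U)=|U\cap E|\ln(1+\delta)+|U\setminus E|\ln\frac{1-(1+\delta)p_I}{1-p_I}.$$
Each point of $U$ contributes at most $\delta$ in absolute value. Under $\pi_I^U$, its contribution has mean $\kappa_I\in[0,2\delta^2p_I]$ and variance at most $3\delta^2p_I$. In particular,

$$\kappa_Ib|I|\le2c_0\,d\ln m/B. \tag{8}$$

**Random lists.** For each window, draw a list of $K_I=\lceil\exp(\kappa_Ib|I|+2w)\rceil$ independent sets from $\pi_I$. For $U,W\subset[q]$ and $\rho\in\{e,\sqrt m\}$, call an entry $E$ *exceptional for $(U,W,\rho)$* if

$$\lambda_I(E,U)+|E\cap W|\ln\rho>\ln K_I+2\rho p_I|W|. \tag{9}$$

The exponential of the left side has mean $\mathbf E_{\pi_I^U}\rho^{|E\cap W|}\le e^{2\rho p_I|W|}$. So an entry is exceptional with probability at most $1/K_I$, and the list has $q$ or more exceptional entries with probability at most $1/q!$.

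Call the lists *good* if each of them has fewer than $q$ exceptional entries for every triple. A union bound over at most $2mB4^q$ cases shows that the lists are good with probability $1-o(1)$.

**The algorithms.** Let $\omega$ be a sequence of $n$ distinct points. A set $E$ *fits* the window $I$ in $\omega$ if
$$\big|\lambda_I(E,U)-\kappa_I|U|\big|\le w$$
for every set $U$ of consecutive examples of $I$ in $\omega$. A parameter $\theta$ consists of such a sequence $\omega$ and, for each window, a fitting entry $E_I$ of its list.

Consider a training sequence of length $k<Bb$, and let $r=v\lfloor k/v\rfloor$. We say that $\theta$ *accepts* the sequence if its points are distinct and form a set $S$ with
$$\{\omega_1,\dots,\omega_r\}\subset S\subset\{\omega_1,\dots,\omega_{\min(n,r+v)}\}.$$
The algorithm $\mathcal A_\theta$ predicts $1$ at $x$ if it accepts and $x\in E_I$ for some window $I$ containing time $k$. Otherwise it predicts $0$. These algorithms are symmetric.

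To bound their dimension, we need a packing estimate of Carleson type. Given $A\subset[B]$, put $\gamma_I=0$ if $I$ misses $A$, and otherwise
$$\gamma_I=\frac{\big(\min(A\cap I)-\min I+1\big)+\big(\max I-\max(A\cap I)+1\big)}{|I|}\le2 .$$

**Lemma 6.** *Every interval $J\subset[B]$ satisfies $\sum_{I\subset J}\sqrt{\gamma_I}\le11|J|$, and hence $\sum_{I\subset J}\gamma_I\le16|J|$.*

*Proof.* For $I$ meeting $A$, let $x_I=\min(A\cap I)-\min I+1$. By symmetry and subadditivity of the square root, it suffices to show that $\sum\sqrt{x_I/|I|}\le5.5|J|$.

For $a\in A\cap J$, let $g$ be the distance from $a$ to the preceding element of $(A\cap J)\cup\{\min J-1\}$. The windows $I\subset J$ of length $l$ with $\min(A\cap I)=a$ have distinct values $x_I\le\min(g,l)$. They therefore contribute at most $\min(g,l)^{3/2}l^{-1/2}$. Summing over powers of two gives at most $2g+g/(1-2^{-1/2})<5.5g$. The distances $g$ add up to at most $|J|$. ∎

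**Lemma 7.** *If the lists are good and $d$ is large, then the family has dimension less than $d$.*

*Proof.* Fix a sequence $z_1^n$ and $d$ pairs $(k,x)$. We show that the algorithms produce fewer than $2^d$ patterns of predictions on these pairs.

Within each range $[r,r+v)$, where $r$ is a multiple of $v$, the times $k$ at which $\theta$ accepts $z_1^k$ form an interval. So there are at most $(n+1)^{2(d^{0.9}+1)}=2^{o(d)}$ possible sets of accepted times. Fix one, and consider only the parameters that produce it. Let $A$ be the set of blocks containing an accepted time. Only windows meeting $A$ affect the pattern, and we restrict attention to them.

For such a window, let $k\le k'$ be its first and last accepted times, and put $U_I=\{z_{k+1},\dots,z_{k'}\}$. Then $|U_I|\ge b|I|(1-\gamma_I)$. An accepted set differs in at most $v$ points from the prefix of $\omega$ of the same length. Since $E_I$ fits, it follows that $\lambda_I(E_I,U_I)\ge\kappa_I|U_I|-w-2\delta v$. By (8),

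$$\ln K_I-\lambda_I(E_I,U_I)\le2c_0\gamma_I\,d\ln m/B+5w. \tag{10}$$

Let $d_I$ be the number of our pairs whose time lies in $I$, and let $W_I$ be the set of their inputs. Call $I$ *light* if $d_I/|I|\le\sqrt{m\gamma_I}\,d/B$, and *heavy* otherwise. Put $\rho_I=\sqrt m$ for light windows and $\rho_I=e$ for heavy ones. Using Lemma 6 for the former and $\sum_Ip_Id_I\le c_0d$ for the latter, we get

$$\sum_I2\rho_Ip_I|W_I|\le22c_0d+2ec_0d\le28c_0d. \tag{11}$$

We also claim that

$$\sum_{I\text{ heavy}}\gamma_I=O(Bm^{-1/4}). \tag{12}$$

By Lemma 6, the windows with $\gamma_I\le m^{-1/2}$ contribute at most $11Bm^{-1/4}$. Every other heavy window has $d_I/|I|>m^{1/4}d/B$. The union of those windows is covered by a subfamily that contains each block at most twice, so it has at most $2Bm^{-1/4}$ blocks. Applying Lemma 6 to the maximal intervals of this union proves (12).

The triples $(U_I,W_I,\rho_I)$ are the same for all parameters under consideration. If $E_I$ is not exceptional for its triple, then (9) and (10) give
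$$|E_I\cap W_I|\ln\rho_I\le2c_0\gamma_I\,d\ln m/B+5w+2\rho_Ip_I|W_I| .$$
Divide by $\ln\rho_I\ge1$ and sum. By Lemma 6, (11) and (12),
$$\sum_{E_I\text{ not exceptional}}|E_I\cap W_I|\le64c_0d+O(dm^{-1/4}\ln m)+5wmB+28c_0d\le\frac d{100}.$$

Order the $d$ pairs first by input and then by time. The pairs with a given input and with time in a given window are consecutive. Hence the pairs covered by the non-exceptional sets form a union of at most $d/100$ intervals. There are at most $\sum_{i\le d/50}\binom{d+1}i\le2^{d/5}$ such unions.

The exceptional sets can be specified in at most $q^{mB}=2^{o(d)}$ ways. Together with the accepted times, these choices determine the pattern. The number of patterns is thus at most $2^{d/5+o(d)}<2^d$. ∎

**Theorem 3.** *There are constants $c>0$ and $d_0$ with the following property. For $d\ge d_0$ and $d\ln d\ln\ln d\le n\le d^2$, there exist a distribution and a finite family of symmetric classification algorithms of dimension at most $d$ such that*
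$$\Pr\Big[\sup_\theta\big(\mu_n(\theta)-s_n(\theta)\big)\ge c\,\varepsilon_n(d)\Big]\ge\frac12 .$$

*Proof.* The examples are distinct with probability at least $1-1/n$. Fix such data and take $\omega=Z_1^n$, keeping the lists random.

Let $U$ be the set of examples of a window $I$. By Kolmogorov's maximal inequality, a set drawn from $\pi_I^U$ fails to fit with probability $O(d\ln m/(Bw^2))$. The sum of these probabilities over all windows is $o(1)$.

We choose $E_I$ by rejection sampling. Scan the list, keep each fitting entry $E$ with probability $\exp(\lambda_I(E,U)-\kappa_I|U|-w)\le1$, and take the first entry kept. Its law is $\pi_I^U$ conditioned on fitting. Each entry is kept with probability at least $\frac12e^{-\kappa_I|U|-w}$, so the scan fails with probability at most $\exp(-e^w/2)$. The chosen sets are therefore within total variation $o(1)$ of independent draws from the laws $\pi_I^U$. It suffices to analyze the prediction rule under these independent draws.

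The rule accepts $Z_1^k$ for every $k<Bb$. Put $F_k(y)=1-\prod_I(1-(1+y)p_I)$, with the product over the windows containing time $k$. At that time, the rule is correct on $Z_{k+1}$ with probability $F_k(\delta)$. On a point outside the sample, it is correct with probability $F_k(0)$.

On $[0,1]$ we have $F_k'\ge(1-2c_0)\sum_Ip_I$, and the sum equals $c_0$ in at least half of the blocks. Consequently
$$\mathbf E(\mu_n-s_n)\ge\frac{Bb}{2n}(1-2c_0)c_0\delta-\frac nq\ge\frac{c_0\delta}3 .$$

Memberships of distinct points are independent. So $s_n$ and $\mu_n$ are averages of $n$ and $q$ independent $[0,1]$-valued variables respectively, and their variances are at most $1/n=o(\delta^2)$. By Chebyshev's inequality, $\mu_n-s_n\ge c_0\delta/4$ with probability $1-o(1)$.

By Fubini's theorem, we can fix good lists for which such a parameter exists with probability at least $1/2$ over the data. Lemma 7 bounds the dimension, and $\delta$ is of order $\varepsilon_n(d)$. ∎

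## 4 Model selection for some symmetric algorithms

Suppose that $\hat\theta$ minimizes $s_n$ to within $1/n$. By Theorem 2, with probability at least $1-e^{-d}$,

$$\mu_n(\hat\theta)\le\inf_\theta\mu_n(\theta)+C\varepsilon_n(d). \tag{13}$$

The left side is the risk of a predictor drawn uniformly from the $n$ predictors produced by $\mathcal A_{\hat\theta}$. In both examples below the losses are continuous in the parameter, so countability of $\Gamma$ is no restriction.

### 4.1 Ridge regression

Let $X\in\mathbb R^p$ and $Y\in[0,1]$. Consider ridge regression with parameter $\lambda>0$, with predictions clipped to $[0,1]$ and the squared loss.

Before clipping, a prediction is a rational function of $\lambda$ of degree at most $p$, with positive denominator (see [3]). Whether its loss exceeds a given level is therefore decided by the signs of two polynomials of degree at most $p$. Any $d$ such conditions produce at most $4pd+1$ patterns, so the dimension is $O(\ln(2p))$.

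Thus (13) holds over the whole range $\lambda\in(0,\infty)$ with $d=O(\ln(2p))$. It requires no assumption on the size or conditioning of the inputs.

### 4.2 The learning rate of Hedge

Consider $N\ge3$ fixed predictors with losses $L_j(z)\in[0,1]$. After $k$ examples, Hedge with a uniform prior and learning rate $\eta\ge0$ uses weights $\pi_k^\eta(j)\propto e^{-\eta G_j}$, where $G_j=\sum_{i\le k}L_j(Z_i)$. Its loss is $F_\eta(k,z)=\sum_j\pi_k^\eta(j)L_j(z)$, and it is symmetric.

Zhang [14] selects $\eta$ after seeing the data by optimizing a bound on $\mu_n(\eta)$, at a worst-case cost of order $\sqrt{\ln N/n}$ or more. Koolen, van Erven and Grünwald [8] compete online with a grid of learning rates, up to a multiplicative factor in the regret. We compare with the actual average risk of every learning rate, at a cost that depends on $N$ only through $\ln\ln N$.

**Theorem 4.** *Let $\hat\eta$ minimize $s_n(\eta)$ over $[0,\infty)$ to within $1/n$. For every integer $d\ge\max(16,\ln\ln N)$, with probability at least $1-e^{-d}$,*
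$$\mu_n(\hat\eta)\le\inf_{\eta\ge0}\mu_n(\eta)+C\varepsilon_n(d).$$

*Proof.* Subtract a constant so that $\min_jG_j=0$. Then
$$|\partial_\eta F_\eta(k,z)|=\big|\mathrm{Cov}_{j\sim\pi_k^\eta}(L_j(z),G_j)\big|\le\mathbf E_{j\sim\pi_k^\eta}G_j=-\partial_\eta\ln\sum_je^{-\eta G_j}.$$
The right side integrates to at most $\ln N$ over $[0,\infty)$. So the curve $\eta\mapsto F_\eta$ has length at most $\ln N$ in every $L_1(Q)$, and $\mathcal N(\epsilon,L_2(Q))\le1+\epsilon^{-2}\ln N$. This gives (2), which is all that Theorem 2 requires of the dimension. ∎

## 5 Conclusion

For symmetric algorithms, the average online loss concentrates around the average risk uniformly over any family of finite dimension, even when the Littlestone dimension is infinite. The best constant in a bound of the form $C(d)/\sqrt n$ has order $\sqrt{d\ln d\,\ln\ln d}$. When the observed loss is small, the rate improves to $d/n$ up to logarithms.

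The lower bound is proved for $n\le d^2$, and for the dimension measured along a single training sequence. We have not determined whether the logarithmic factors remain necessary for much larger $n$, or under the stronger assumption that the pseudo-dimension over all training sets is at most $d$. In both cases the worst-case rate lies between the classical $\sqrt{d/n}$ and $\varepsilon_n(d)$.
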